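# Spurious Crossings of Random Search Tuning Curves: The Worst-Case Exponent and the Gaussian Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Models tuned by random search are often compared by plotting the estimated best score against the number of iterations. When two such curves cross, the usual reading is that the better model depends on the budget. We ask how often the curves cross when the two score distributions are identical. For two independent searches of $n$ iterations, we prove that the largest possible expected number of crossings over the budgets $1,\dots,n$ is $n^{1/6}$, up to logarithmic factors. The classical rule of signs gives only $O(\sqrt n)$. If the curves are drawn up to a budget $K\ge n$, the answer is $\min\{n^{1/6}(\log K)^{1/3},\sqrt n\}$, up to a power of $\log n$. For Gaussian scores and $K=n$, the expected number is asymptotic to $\frac1{2\pi}\sqrt{1/\log 2-1}\,\log n$.

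## 1 Introduction

Random search (Bergstra and Bengio 2012) trains a model on independently sampled hyperparameters and keeps the best result. Let $\widehat F$ be the empirical distribution function of $n$ accuracies obtained in this way. Navon and Bronstein (2022) estimate the gain from iteration $k+1$ by
$$\int_0^1\widehat F^{\,k}\,(1-\widehat F)\,dw,$$
and study the error at $k=n$. These estimated gains are the increments of the tuning curve $1-\int_0^1\widehat F^{\,k}$ of Dodge et al. (2019), which is used to compare models across budgets.

Such a comparison involves the errors at all budgets together. Suppose that two researchers tune the same model over the same search space. Their true curves coincide, so every crossing of their estimated curves is spurious. How many crossings should they expect? Three things make the question difficult:

- A bound on the size of the error says nothing about how often its sign changes.
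- The difference of the curves is a random exponential sum with strongly dependent coefficients.
- The score distribution is arbitrary, so these coefficients can differ greatly in size and can cancel exactly.

We determine the worst case up to logarithmic factors. We also find the exact asymptotics for log-concave scores with a regular upper tail, which include the Gaussian model of Navon and Bronstein.

### 1.1 Proof overview

Sorting the two samples together gives a random walk. The difference of the curves has one term for each time at which the walk is nonzero, and that term has the sign of the walk. At a crossing, the largest term is nearly tied with a term of the opposite sign.

We first show that crossings do not form large clusters. We then sort the remaining crossings by a width $w$, roughly the distance between the tied terms. A tie straddles a zero of the walk, which limits the count to about $\sqrt{n/w}$. A narrow tie also persists over a long range of budgets, while a tie at any fixed budget is unlikely. This limits the count to about $w\log K/\sqrt n$. The smaller of these two bounds is at most $n^{1/6}(\log K)^{1/3}$.

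For the lower bound we construct a distribution whose curve reads off the walk at $M\asymp n^{1/3}(\log K)^{2/3}$ separate places. The readings change sign about $\sqrt M$ times.

## 2 Related work

Earlier work falls into three groups: tuning curves, two-sample walks, and zeros of random functions.

Tang et al. (2020) and Dodge et al. (2021) study the bias and variance of estimated tuning curves. Lourie, Cho and He (2024) show experimentally that different samples give contradictory comparisons, and they construct confidence bands. Yang (2026) develops tests for crossovers of pass@$k$ curves. To our knowledge, the number of spurious crossings has not been studied.

The sign changes of the two-sample walk are classical (Csáki and Vincze 1961). Together with Laguerre's rule of signs they give the bound $O(\sqrt n)$, which is the best that we can extract from earlier results. We show that this bound is attained for unlimited budgets and is polynomially too large for the budgets that are normally plotted.

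Kac (1943) showed that a polynomial of degree $n$ with independent standard Gaussian coefficients has about $\frac1{2\pi}\log n$ zeros in $(0,1)$. Lubinsky and Pritsker treat general exponents, still with i.i.d. coefficients.

We borrow three ideas. Combining Jensen's formula with anti-concentration goes back to Littlewood and Offord. Turán-type inequalities were applied to sums with random signs by Nazarov, Nishry and Sodin (2014). Our lower bound was suggested by the $n^{1/3}$ vertices of the empirical concave majorant (see Groeneboom and Jongbloed 2014).

## 3 Preliminaries

### 3.1 Estimated curves

Let $X_1,\dots,X_n$ and $X_1',\dots,X_n'$ be independent scores with a common distribution function $F$. Denote the two empirical distribution functions by $\widehat F$ and $\widehat G$.

**Definition 3.1.** The estimated tuning curve of the first search is
$$V(k)=\sum_{j=1}^nX_{(j)}\left[\Big(\frac jn\Big)^k-\Big(\frac{j-1}n\Big)^k\right],$$
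which equals $1-\int_0^1\widehat F^{\,k}$ for scores in $[0,1]$. Define $V'$ in the same way from the second search, and put
$$D(k)=V(k)-V'(k)=\int\big(\widehat G^{\,k}-\widehat F^{\,k}\big)\,dw .$$
For $K\le\infty$, let $N_K$ be the number of sign changes of $D(k)$ over the integers $1\le k\le K$, with zeros deleted.

Unless stated otherwise, $n$ is large and constants are absolute. We write $A\lesssim B$ when $A\le(\log n)^CB$.

### 3.2 The pooled walk

Sort all the scores as $z_1\le\dots\le z_{2n}$, breaking ties at random, and let $d_i=z_{i+1}-z_i$. Among the lowest $i$ scores, let $a_i$ come from the second search and $b_i=i-a_i$ from the first. Given $z$, the walk $S_i=a_i-b_i$ is uniform among $\pm1$ walks with $S_0=S_{2n}=0$. For real $k\ge1$,
$$f(k):=n^kD(k)=\sum_{i=1}^{2n-1}d_i\,(a_i^k-b_i^k)=k\int_0^n\gamma(v)\,v^{k-1}\,dv,\tag{1}$$
where $\gamma=X_{(j)}-X'_{(j)}$ on $(j-1,j]$. An excursion of $S$ from time $2p$ to time $2q$ contributes to $\gamma$ only on $(p,q]$, and it does so with its own sign.

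We use four standard facts.

- **(F1)** If $\gamma\not\equiv0$, the last integral in (1) has at most as many zeros $k>0$ as $\gamma$ has sign changes. This is Laguerre's rule (Pólya and Szegő 1976, Part V). In particular $N_\infty\le n$.
- **(F2)** Given $|S|$, the signs of the excursions are independent and uniform.
- **(F3)** Let $\mathcal G$ be the event that $|S_i-S_{j}|\le C\sqrt{|i-j|\log n}$ for all $i,j$. By Hoeffding's inequality it has probability $1-O(n^{-2})$.
- **(F4)** A hypergeometric variable of variance $\sigma^2$ takes each value with probability at most $C/\sigma$.

## 4 Crossing theorems

Our main result concerns arbitrary score distributions.

**Theorem 4.1.** *There are constants $c,C>0$ such that for all large $n$ and all integers $K\ge n$,*
$$c\,\Psi\;\le\;\sup_F\mathbb E[N_K]\;\le\;(\log n)^C\,\Psi,\qquad \Psi=\min\left\{n^{1/6}(\log K)^{1/3},\ \sqrt n\right\}.$$
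*The upper bound holds for every $F$ on $\mathbb R$, even conditionally on the pooled scores. The lower bound is attained by a finitely supported $F$ on $[0,1]$.*

The two estimated gains at iteration $k+1$ differ by $D(k+1)-D(k)$. They therefore change order at least $N_K-1$ times, and the lower bound applies to them as well.

For regular distributions the count is logarithmic. Write $\Gamma(s,y)=\int_y^\infty t^{s-1}e^{-t}dt$.

**Theorem 4.2.** *Let $F$ have a log-concave density and put $q(u)=1/F'(F^{-1}(1-u))$. Suppose that $q(uy)/q(u)\to y^{\alpha-1}$ as $u\to0$, for every $y>0$. Then*
$$\mathbb E[N_n]=(\rho_\alpha+o(1))\log n,\qquad \rho_\alpha=\frac{\sqrt{\det\Sigma}}{\pi\,\Sigma_{00}},$$
*where $\Sigma_{st}=\int_0^\infty\Gamma(\alpha+s,y)\,\Gamma(\alpha+t,y)\,dy$ for $s,t\in\{0,1\}$. Gaussian scores have $\alpha=0$ and uniform scores have $\alpha=1$, with*
$$\rho_0=\frac1{2\pi}\sqrt{\frac1{\log2}-1}\approx0.106,\qquad \rho_1=\frac1{2\pi}.$$

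*Proof.* See Appendix C. $\square$

## 5 Theorem development

We prove the upper bound of Theorem 4.1. The bound $O(\sqrt n)$ is part of Theorem 5.6 below, so our aim is
$$\mathbb E[N_K\mid z]\lesssim n^{1/6}(\log K)^{1/3}.$$
Fix $z$. A small perturbation preserves every nonzero sign among $D(1),\dots,D(K)$, for each of the finitely many walks. We may therefore assume that all $d_i>0$.

For each sign change, select one real zero of $f$ between the two integers that exhibit it. We call these zeros *crossings*. An interval of length $O(1)$ contains $O(1)$ crossings.

For indices with $S_i\ne0$, define the *height* $h_i=\max(a_i,b_i)$ and put
$$T_i(k)=d_ih_i^k,\qquad m(k)=\max_iT_i(k).$$
For $k\ge1$, the $i$-th summand of (1) has the sign of $S_i$ and modulus between $T_i(k)/n$ and $T_i(k)$.

Among the indices attaining $m(k)$, choose one of largest height. Call it the *leader* at $k$, and denote its height by $h(k)$. The function $\log m$ is convex and piecewise linear on $\mathbb R$. It has fewer than $n$ corners, and its right derivative is $\log h(k)$. Both $m$ and $h$ are determined by $|S|$.

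If $f(k)=0$, some index $i$ whose sign is opposite to the leader's satisfies
$$T_i(k)\ge m(k)/(2n^2).\tag{2}$$
Choose one such index and call it the *rival*.

Call $[k,k']\subset[1,\infty)$ *flat* if the oscillation of $\log h$ on $(k,k')$ is at most $1/(k'-k)$. The following two lemmas rule out large clusters of crossings.

**Lemma 5.1.** *With probability $1-O(1/n)$, every flat interval contains $O(\log^3n)$ crossings.*

*Proof.* See Appendix A. $\square$

**Lemma 5.2.** *With probability $1-O(1/n)$, for every $k\ge1$ there are $O(\log^3n)$ indices with $S_i\neq0$ and $d_i(h_i+1)^k>m(k)$.*

*Proof.* See Appendix B. $\square$

Call $[k,k']$ *calm* if
$$(k'-k)\log\frac{h(k')}{h(k)}\le\max\Big\{1,\frac{k}{2h(k')}\Big\}.$$
On the events of the two lemmas, a calm interval contains $O(\log^6n)$ crossings. If the maximum equals $1$, this holds because the interval is flat. Otherwise, let $i$ be the leader at some point of $[k,k']$. By convexity,
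$$\log\frac{m(k)}{T_i(k)}\le(k'-k)\log\frac{h(k')}{h(k)}\le\frac k{2h(k')}<k\log\Big(1+\frac1{h_i}\Big).$$
By Lemma 5.2, $\log m$ then has $O(\log^3n)$ linear pieces on $[k,k']$, and each piece is flat.

We now thin the crossings. Let $k_1$ be the first one, and let $k_{l+1}$ be the first later crossing for which $[k_l,k_{l+1}]$ is not calm. This gives $k_1<\dots<k_{L+1}$, where we put $L=0$ if there is no crossing. With probability $1-O(1/n)$,
$$N_K\le C(L+1)\log^6n.\tag{3}$$
Write $y_l=h(k_l)$, and let $y_l'$ be the height of the rival at $k_l$. For $l\le L$,
$$(k_{l+1}-k_l)\log\frac{y_{l+1}}{y_l}>\max\Big\{1,\frac{k_l}{2y_{l+1}}\Big\}.\tag{4}$$
Assign $l\le L$ to the class $(H,J,w)$ of powers of two defined by
$$H\le y_l<2H,\qquad J\le\min(y_l,\,n+1-y_l)<2J,$$
$$w\le\max(|y_l-y_l'|,\ y_{l+1}-y_l)<2w.$$
There are $O(\log^3n)$ classes, and $J\le H$ in each of them. Let $L^*$ be the size of a fixed class.

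If $w>J/16$ or $J<\log^2n$, Lemma 5.3 below gives $\mathbb E[L^*]\lesssim1$. Otherwise Lemmas 5.3 and 5.4 give
$$\mathbb E[L^*]\lesssim1+\min\Big\{\sqrt{\frac Jw},\ \frac{w\log K}{\sqrt J}\Big\}\le1+J^{1/6}(\log K)^{1/3},$$
because $\min(A,B)\le A^{2/3}B^{1/3}$. Summing over the classes and using (3) and $N_K\le n$ proves the upper bound. It remains to prove these two lemmas.

**Lemma 5.3.** *For every class, $\mathbb E[L^*]\lesssim1+\sqrt{J/w}$.*

*Proof.* Put $u=\min(w,J)$. We first show that an interval of length $u/2$ contains $y_l$ for only $O(\log n)$ members $l$ of the class.

Let $l_1<\dots<l_s$ be such members, with $s\ge3$, and put $y=y_{l_1}\ge u$. On $[k_{l_1},k_{l_s}]$ the slope of $\log m$ lies in $[\log y,\log(y+u/2)]$. By (4), every step $k_{l+1}-k_l$ in this range exceeds $2y/u$.

Let $l$ be the middle member. Since $y_{l+1}-y_l<w$, we have $|y_l-y_l'|\ge u$. Hence $y_l'\ge y+u$ or $y_l'\le y-u/2$. In both cases $\log y_l'$ is at distance at least $u/(4y)$ from the range of slopes. The rival's term satisfies (2) at $k_l$ and never exceeds $m$. So one of $k_{l_s}-k_l$ and $k_l-k_{l_1}$ is at most $(4y/u)\log(2n^2)$, which gives $s=O(\log n)$.

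Cover the possible values of $y_l$ by $O(J/u)$ cells of length $u/2$. If $w>J/16$, there are $O(1)$ cells and we are done.

Otherwise, fix a possible value $j$ in each cell. The leader and the rival belong to different excursions, so $S_{2p}=0$ for some integer $p$ between $y_l$ and $y_l'$. On $\mathcal G$, an occupied cell therefore has $|S_{2j}|\le C\sqrt{w\log n}$. By (F4), this has probability $\lesssim\sqrt{w/J}$. Summing over the $O(J/w)$ cells proves the lemma, since $L^*\le n$ outside $\mathcal G$. $\square$

**Lemma 5.4.** *If $w\le J/16$ and $J\ge\log^2n$, then $\mathbb E[L^*]\lesssim1+w\log K/\sqrt J$.*

*Proof.* Let
$$W=\{i:\ J/2\le i\le\min(6H,\,2n-J/2)\},$$
$$P_\pm(k)=\max\{T_i(k):\ i\in W,\ \pm S_i>0\},$$
where an empty maximum is $0$. Say that there is a *tie* at $k$ if both maxima are positive and
$$\big|\log\big(P_+(k)/P_-(k)\big)\big|\le\log(2n^2)+1+k/H .$$

We first show that a tie at a fixed $k$ is unlikely. Condition on the steps of $S$ between the times $J/2$ and $2n-J/2$. We may assume that their sum is at most $J/2$ in modulus, as this holds on $\mathcal G$. Then $R=a_{J/2}$ is conditionally hypergeometric with variance at least $cJ$.

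Raising $R$ by one raises $a_i$ and lowers $b_i$ by one, for every $i\in W$. This multiplies $P_+(k)$ by at least $(1+\frac1{6H})^k\ge e^{k/(12H)}$ and does not increase $P_-(k)$. So the number of values of $R$ that give a tie is $\lesssim1+H/k$. By (F4),
$$\mathbb P(\mathcal G\text{ and a tie at }k)\lesssim\frac{H+k}{k\sqrt J}.\tag{5}$$

Next we show that each member $l$ of the class produces an interval of ties. Its leader and rival have heights within $2w\le J/8$ of $y_l$. Since $h_i\le i<2h_i$, both indices lie in $W$. Also $\log(y_{l+1}/y_l)\le2w/H$ and $y_{l+1}\le3H$, so (4) gives
$$k_{l+1}-k_l>\frac H{2w}\max\Big\{1,\frac{k_l}{6H}\Big\}\ge\frac{H+k_l}{14w}.$$
The intervals $I_l=[k_l,\ k_l+(H+k_l)/(14w)]$ are therefore disjoint and lie in $[1,K]$.

On $I_l$ the slope of $\log m$ is at most $\log y_{l+1}$, which exceeds $\log y_l$ and $\log y_l'$ by at most $5w/H$. Between $k_l$ and $k\in I_l$, each of the two terms thus loses at most a factor $e^{1+k/H}$ relative to $m$. By (2), every $k\in I_l$ is a tie. Since $\int_{I_l}dk/(H+k)\ge1/(28w)$,
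$$L^*\le28w\int_1^K\mathbf 1\{\text{tie at }k\}\,\frac{dk}{H+k}.$$
Taking expectations and using (5) proves the lemma. $\square$

The same thinning shows that many crossings require gaps of very different sizes. In particular, they do not occur for accuracies measured on a validation set of size polynomial in $n$.

**Proposition 5.5.** *If the ratio of any two positive gaps $d_i$ is at most $n^A$, then $\mathbb E[N_\infty\mid z]=O_A(\log^7n)$.*

*Proof.* Fix $K$. Perturb the zero gaps so slightly that none of them leads on $[1,K]$, except on walks for which the unperturbed $D$ vanishes identically. Comparing the leaders at $k_l$ and $k_{l+1}$ at the point $k_l$, and telescoping, gives
$$\sum_{l\le L}k_l\log(y_{l+1}/y_l)\le A\log n .$$
Each summand is at least $k_l/n$, so $k_l\le An\log n$. By (4), each summand also exceeds $k_l/(k_{l+1}-k_l)$, so at most $A\log n$ steps have $k_{l+1}\le2k_l$. Hence $L=O_A(\log n)$. Apply (3) and let $K\to\infty$. $\square$

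### 5.1 Unlimited budgets

For $K=\infty$ the worst case has a closed form.

**Theorem 5.6.** *For every $n\ge1$,*
$$\sup_F\mathbb E[N_\infty]=2^{2n-1}\Big/\binom{2n}n-1 .$$
*This is asymptotic to $\sqrt{\pi n}/2$.*

*Proof.* By (F1), $N_\infty$ is at most the number of sign changes of $S$. The expected number of interior zeros of $S$ is
$$\sum_{j=1}^{n-1}\binom{2j}j\binom{2n-2j}{n-j}\Big/\binom{2n}n=4^n\Big/\binom{2n}n-2 .$$
By (F2), each of them is a sign change with probability $1/2$. This gives the upper bound.

For the lower bound, let $F$ be uniform on $M$ atoms. Let the gap after the $s$-th atom be $\exp(-B^{2s})$, where $B$ is a large integer. As $M\to\infty$, all $2n$ scores are distinct with probability tending to one.

On that event, let $i$ be the first nonzero time of an excursion, and suppose that $z_i$ is the $s$-th atom. At $k=B^{2s+1}$ we have $T_i(k)\ge e^{-k/B}h_i^k$. Earlier terms have smaller height and are at most $e^{-k/n}h_i^k$. Later terms are at most $2e^{-kB}n^k$. So for large $B$, $D(k)$ has the sign of $S_i$. These budgets increase with $i$, and every sign change of $S$ is realized. $\square$

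## 6 Lower bound

We now prove the lower bound of Theorem 4.1. Put
$$M=\big\lfloor c\min\{n,\ n^{1/3}(\log K)^{2/3}\}\big\rfloor,\qquad\delta=\frac1{\sqrt{nM}},\qquad\epsilon=8(C_2+1)\sqrt{\frac Mn}.$$
The constant $C_2$ is fixed below and does not depend on $c$. We take $c$ small, so that in particular $\epsilon\le1$ and $\epsilon M\le0.1\log K$. For $0\le s\le M$ define
$$u_s=\frac14+\frac s{2M},\qquad k_s=\big\lceil K^{0.9}e^{\epsilon s}\big\rceil,\qquad\kappa_s=K^{0.9}e^{\epsilon(s-1/2)}.$$
For large $n$, the sequences interlace as $k_0<\kappa_1<k_1<\dots<k_M\le K$, and $|\kappa_j-k_s|\ge\epsilon k_s/4$ for all $j,s$. Also $k_0\delta\to\infty$, uniformly in $K\ge n$.

Let $F$ have atoms $0=t_0<\dots<t_{M+1}=1$, with $F(t_s)=u_s$ for $s\le M$. Choose the gaps $g_s=t_{s+1}-t_s$ so that
$$g_{s-1}/g_s=(u_s/u_{s-1})^{\kappa_s}.$$
Since $\log(u_j/u_{j-1})\ge1/(2M)$, multiplying consecutive ratios gives
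$$g_ju_j^{k_s}\le g_su_s^{k_s}\exp\big(-(C_2+1)k_s\delta|j-s|\big).\tag{6}$$
Write $A_j=\widehat G(t_j)$ and $B_j=\widehat F(t_j)$, so that $D(k)=\sum_{j=0}^Mg_j(A_j^k-B_j^k)$.

**Lemma 6.1.** *For each $0\le r<M$, with probability at least $c_1/\sqrt M$,*
$$A_r-B_r\ge\delta/3,\qquad B_{r+1}-A_{r+1}\ge\delta/3,\tag{7}$$
*and, for $s\in\{r,r+1\}$ and all $j$,*
$$\max\Big\{\frac{A_j}{A_s},\frac{B_j}{B_s}\Big\}\le\frac{u_j}{u_s}\,e^{C_2\delta|j-s|}.\tag{8}$$

*Proof.* Put $\bar A_j=A_j-u_j$ and $\bar B_j=B_j-u_j$. Let $E$ be the event that the following conditions hold, the first two also with $\bar B$ in place of $\bar A$:

1. $|\bar A_j-\bar A_s|\le C_1\delta|j-s|$ for $s\in\{r,r+1\}$ and all $j$;
2. $|\bar A_j-\bar A_0|\le C_1/\sqrt n$ for $j\in\{r,M\}$;
3. $(A_{r+1}-B_{r+1})-(A_r-B_r)\le-\delta$.

Condition 3 asks that the difference of two independent $\mathrm{Bin}(n,\frac1{2M})$ variables be at most $-\sqrt{n/M}$. By the Berry–Esseen theorem, this has probability at least $1/8$ when $c$ is small.

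The binomial fourth moment gives $\mathbb E(\bar A_j-\bar A_s)^4\le2\delta^4|j-s|^2$. Hence condition 1 fails with probability $O(C_1^{-4})$. By Chebyshev's inequality, condition 2 fails with probability $O(C_1^{-2})$. Fix $C_1$ so that $\mathbb P(E)\ge1/16$.

The event $E$ depends only on the counts at $t_1,\dots,t_M$. Given counts in $E$, the variables $nA_0$ and $nB_0$ are independent fair binomials with $n/2+O(\sqrt n)$ trials. By condition 2, $nA_r$ and $nB_r$ have conditional means $nu_r+O(\sqrt n)$. By the local limit theorem, each takes every integer value within $\sqrt n$ of $nu_r$ with probability $\Omega(1/\sqrt n)$.

There are $\Omega(n/\sqrt M)$ pairs of such values with $\delta/3\le A_r-B_r\le2\delta/3$. One of them occurs with conditional probability $\Omega(1/\sqrt M)$, and condition 3 then gives (7).

On this event $|\bar A_s|\le(1+C_1)/\sqrt n$ for $s\in\{r,r+1\}$, so $A_su_j\ge1/20$. Moreover,
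$$A_ju_s-A_su_j=u_s(\bar A_j-\bar A_s)-\bar A_s(u_j-u_s)\le(2C_1+1)\,\delta|j-s|.$$
The same holds for $B$, which gives (8) with $C_2=20(2C_1+1)$. $\square$

On the event of the lemma, (6) and (8) show that for $s\in\{r,r+1\}$,
$$g_sA_s^{k_s}\le\sum_jg_jA_j^{k_s}\le g_sA_s^{k_s}\sum_je^{-k_s\delta|j-s|}\le2g_sA_s^{k_s},$$
and likewise for $B$. By (7), both $(A_r/B_r)^{k_r}$ and $(B_{r+1}/A_{r+1})^{k_{r+1}}$ are at least $(1+\delta/3)^{k_0}>2$. Hence $D(k_r)>0>D(k_{r+1})$. Summing over $r$ gives
$$\mathbb E[N_K]\ge c_1\sqrt M=\Omega(\Psi),$$
which completes the proof of Theorem 4.1. $\square$

## 7 Conclusion

For two identical searches of $n$ iterations, the worst-case expected number of crossings over the budgets $1,\dots,n$ satisfies
$$c\,n^{1/6}(\log n)^{1/3}\le\sup_F\mathbb E[N_n]\le n^{1/6}(\log n)^C .$$
The extremal distributions have gaps of very different sizes. Even for Gaussian scores, however, the count grows like $0.106\log n$. Longer searches therefore do not remove spurious crossings from a plot that covers all observed budgets.

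Two questions remain open. We have not determined the power of $\log n$ in the worst case. We also have no matching upper bound for the number of times that the two estimated gains change order.

## References

- Bergstra, J.; Bengio, Y. 2012. Random search for hyper-parameter optimization. *JMLR* 13.
- Csáki, E.; Vincze, I. 1961. On some problems connected with the Galton-test. *Publ. Math. Inst. Hungar. Acad. Sci.* 6.
- Cule, M.; Samworth, R. 2010. Theoretical properties of the log-concave maximum likelihood estimator of a multidimensional density. *Electron. J. Stat.* 4.
- Dodge, J.; Gururangan, S.; Card, D.; Schwartz, R.; Smith, N. A. 2019. Show your work: improved reporting of experimental results. arXiv:1909.03004.
- Dodge, J.; et al. 2021. Expected validation performance and estimation of a random variable's maximum. arXiv:2110.00613.
- Groeneboom, P.; Jongbloed, G. 2014. *Nonparametric Estimation under Shape Constraints.* Cambridge University Press.
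- Kac, M. 1943. On the average number of real roots of a random algebraic equation. *Bull. AMS* 49.
- Kim, A. K. H.; Samworth, R. 2016. Global rates of convergence in log-concave density estimation. *Ann. Statist.* 44.
- Lourie, N.; Cho, K.; He, H. 2024. Show your work with confidence: confidence bands for tuning curves. arXiv:2311.09480.
- Lubinsky, D. S.; Pritsker, I. E. Zeros of random Müntz polynomials. Preprint.
- Navon, D.; Bronstein, A. M. 2022. Random search hyper-parameter tuning: expected improvement estimation and the corresponding lower bound. arXiv:2208.08170.
- Nazarov, F.; Nishry, A.; Sodin, M. 2014. Log-integrability of Rademacher Fourier series, with applications to random analytic functions. *St. Petersburg Math. J.* 25.
- Pólya, G.; Szegő, G. 1976. *Problems and Theorems in Analysis II.* Springer.
- Tang, R.; et al. 2020. Showing your work doesn't always work. *ACL*.
- Yang, C. 2026. When pass@$k$ crossovers are real, and why. arXiv:2609.22547.

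## Appendix A

*Proof of Lemma 5.1.* Condition on $|S|$. By (F2), $f=\sum_e\xi_ef_e$, where $e$ runs over the excursions and the $\xi_e$ are independent uniform signs. Here $f_e(k)=k\int|\gamma(v)|v^{k-1}dv$, with the integral taken over the interval to which $e$ contributes.

Put $r=\lceil4\log_2n\rceil$ and $\theta=n^{-7r}$. Fix $p\ge1$, and number the excursions so that $f_1(p)\ge f_2(p)\ge\cdots$, adding zero functions if there are fewer than $r$. For a function $G$, write
$$\|G\|=\max_{\nu=0,\dots,r}|G(p+\nu/n)|.$$

**Step 1: a Turán-type inequality.** We claim that if $G=\sum_{e\le r}\delta_ef_e$ with $\delta_e\in\{0,\pm1\}$, then
$$\|G\|\ge\theta\sum_{e\le r}|\delta_e|f_e(p).\tag{9}$$
Choose signs $\sigma_1,\dots,\sigma_n$ with at most $r$ changes, such that $\sigma_j=\delta_e$ whenever $(j-1,j]$ belongs to an excursion $e\le r$ with $\delta_e\neq0$. Let $\mu_j$ be the probability measure on $(j-1,j]$ with density proportional to $v^{p-1}$. Define
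$$Q(v)=\pm\prod_{j:\ \sigma_j\ne\sigma_{j+1}}\big(v^{1/n}-(j+\tau)^{1/n}\big)=\sum_{\nu\le r}Q_\nu v^{\nu/n},$$
where $\tau=0$ if $p\le n^3$ and $\tau=1/2$ otherwise. Choose the overall sign so that $\sigma_nQ(n)>0$. We have $\sum|Q_\nu|\le3^r$, and $|v^{1/n}-t^{1/n}|\ge|v-t|/n^2$ for $v,t\in(0,n]$.

If $p\le n^3$, then $\sigma_jQ\ge0$ on $(j-1,j]$ and the density of $\mu_j$ is at most $p$. At least half of $\mu_j$ thus lies at distance at least $n^{-4}$ from the integers, and there $|Q|\ge n^{-6r}$.

If $p>n^3$, then $\sigma_jQ\ge(4n^2)^{-r}$ on $[j-\frac14,j]$. The rest of $(j-1,j]$ has $\mu_j$-measure at most $ne^{-n^2/4}$, and there $|Q|\le3^r$.

In both cases $\sigma_j\int Q\,d\mu_j\ge\frac12n^{-6r}$. Since $|\gamma|$ is constant on each $(j-1,j]$,
$$\sum_\nu Q_\nu\,\frac p{p+\nu/n}\,G(p+\nu/n)\ge\tfrac12n^{-6r}\sum_{e\le r}|\delta_e|f_e(p),$$
and (9) follows.

**Step 2: $f$ is rarely small.** We claim that
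$$\mathbb P\big(\|f\|<\theta^3f_1(p)\big)\le2^{-r}\le n^{-4}.\tag{10}$$
Suppose first that $f_r(p)\le\theta^2f_1(p)$. Since $\|f_e\|\le4f_e(p)$, (9) gives
$$\|f\|\ge(\theta-4n\theta^2)f_1(p)\ge\theta^3f_1(p)$$
for every choice of signs.

Suppose instead that $f_r(p)>\theta^2f_1(p)$, and fix $\xi_e$ for $e>r$. By (9), two different choices of $\xi_1,\dots,\xi_r$ give functions whose difference has $\|\cdot\|$ larger than $2\theta^3f_1(p)$. So at most one of the $2^r$ choices lies in the event in (10).

**Step 3: Jensen's formula.** Let $I=[p,p+\ell]$ be a dyadic interval with $1\le\ell\le n^2$. Call $I$ a *test interval* if it is within distance $n^2$ of a corner of $\log m$ and $I^*=[p-2\ell,\,p+3\ell]$ is flat. Test intervals are determined by $|S|$, and there are $O(n^3)$ of them. By (10), with probability $1-O(1/n)$ each contains a point $p'$ with $|f(p')|\ge\theta^3m(p)/n$ and $p'-p\le r/n$.

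Consider the entire function
$$\phi(\zeta)=f(\zeta)\,h(p)^{-(\zeta-p)}/m(p).$$
We have $|f(\zeta)|\le4n\,m(\operatorname{Re}\zeta)$ for $\operatorname{Re}\zeta\ge1$, so flatness gives $|\phi(\zeta)|\le4en$ for $\operatorname{Re}\zeta\in I^*$. Also $|\phi(p')|\ge\theta^3/(2n)$. Jensen's formula for the discs of radii $\ell$ and $2\ell$ about $p'$ shows that $I$ contains at most $\log_2(8en^2/\theta^3)=O(\log^2n)$ zeros of $f$.

**Step 4: covering.** At a crossing, the leader and the rival have different heights, so their logarithmic slopes differ by at least $1/n$. By (2), $\log m$ has a corner within distance $n\log(2n^2)\le n^2$ of the crossing.

A flat interval with a corner in its interior has length at most $n$. In a flat interval without one, all crossings lie within $n^2$ of the endpoints. It therefore suffices to treat flat intervals of length at most $n^2$.

Apart from length $O(1)$ at each end, such an interval is covered by $O(\log n)$ dyadic intervals $I$ of length at least $1$ with $I^*$ inside it. Those that contain a crossing are test intervals. Step 3 now gives $O(\log^3n)$ crossings in total. $\square$

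## Appendix B

*Proof of Lemma 5.2.* By symmetry it suffices to count indices with $S_i>0$. For real $k$ and $y$, define the set of lattice points
$$\mathcal F_{k,y}=\{(i,a):\ 1\le i<2n,\ \ i/2<a\le2n,\ \ \log d_i+k\log a>y\}.$$
These sets are cut out by half-planes from the $O(n^2)$ points $(\log a,\log d_i)$, so there are $O(n^4)$ of them.

Fix one such set $\mathcal F$, and let $\zeta$ be the first time that $(i,a_i)\in\mathcal F$. Call $i$ a *contact* if $i<\zeta$ and $(i,a_i+1)\in\mathcal F$. For $y=\log m(k)$ the path never enters $\mathcal F_{k,y}$, and every index that we wish to count is a contact.

Suppose for the moment that the increments of $a_i$ are independent fair bits, and start the path from any time and position. Put $b=\lceil\log_22n\rceil$, and consider a contact $i$ at least $b$ steps after the start.

The last $b$ increments all equal $1$ with probability $2^{-b}$. Otherwise, change the last $0$ among them to $1$. The new path has $i-b<\zeta\le i$, and this map is at most $b$-to-one. Therefore
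$$\mathbb P(i\text{ is a contact})\le2^{-b}+b\,\mathbb P(i-b<\zeta\le i).$$
Summing over $i$, and adding the first $b$ times, the expected number of contacts after the start is at most $\beta=b^2+b+1$.

By Markov's inequality and the strong Markov property, there are $2\beta s$ or more contacts with probability at most $2^{-s}$. Take $s=\lceil6\log_2n\rceil$. Conditioning on $a_{2n}=n$ multiplies probabilities by $O(\sqrt n)$. A union bound over the $O(n^4)$ sets completes the proof. $\square$

## Appendix C

We use the following facts about log-concave densities.

- **(L1)** Linear images of log-concave random vectors are log-concave (Prékopa's theorem).
- **(L2)** In dimension one or two, a log-concave density with mean zero and identity covariance is at most $Ce^{-c|x|}$ (Kim and Samworth 2016, Theorem 2). In particular, the $L^1$ and $L^2$ norms of a centered log-concave variable are comparable.
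- **(L3)** If log-concave densities $p_j$ converge weakly to a nondegenerate Gaussian density $p$, then $\sup_xe^{|x|}|p_j(x)-p(x)|\to0$ (Cule and Samworth 2010, Proposition 2).

*Proof of Theorem 4.2.* The order statistics of one sample have the log-concave density $n!\prod_jF'(x_j)\mathbf 1\{x_1<\dots<x_n\}$. By (L1), the centered vector
$$U=(U_0,U_1)=\frac{\sqrt{nk}}{q(1/k)}\Big(D(k),\ k\big(D(k+1)-D(k)\big)\Big),\qquad2\le k\le n,$$
has a log-concave density. No $D(k)$ vanishes, almost surely. Hence $\mathbb E[N_n]=\sum_{k<n}\pi_{n,k}$, where $\pi_{n,k}=\mathbb P(D(k)D(k+1)<0)$. For $k\ge2$,
$$\pi_{n,k}=\mathbb P\big(U_0(U_0+U_1/k)<0\big).$$
It suffices to show that $k\pi_{n,k}$ is bounded, and that it tends to $\rho_\alpha$ whenever $k\to\infty$ and $k/n\to0$.

**An integral representation.** Substituting $w=F^{-1}(1-y/k)$ in Definition 3.1 gives
$$U_s=\sqrt{\frac nk}\int_0^k\big[\phi_s(A(y/k))-\phi_s(B(y/k))\big]\frac{q(y/k)}{q(1/k)}\,dy.\tag{11}$$
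Here $A$ and $B$ are independent empirical distribution functions of $n$ uniform points, $\phi_0(v)=(1-v)^k$, and $\phi_1(v)=-kv(1-v)^k$.

We have $|\phi_s'(v)|\le Cke^{-kv/4}$, and $\mathbb Ee^{-kA(y/k)/2}\le e^{-y/4}$ because $k\le n$. The Cauchy–Schwarz inequality then gives
$$\sqrt{n/k}\;\mathbb E\big|\phi_s(A(y/k))-\phi_s(B(y/k))\big|\le C\sqrt{y(1-y/k)}\;e^{-y/8}.$$
Log-concavity of $F'$ makes $1/q$ concave. So $uq(u)$ is nondecreasing and $(1-u)q(u)$ is nonincreasing. In particular $0\le\alpha\le1$. The ratio in (11) is at most $1/y$ for $y\le1$, and at most $1/(1-y/k)$ for $y\ge1$.

It follows that $\mathbb E|U_s|=O(1)$. It also follows that the part of (11) outside $[1/T,T]$ tends to zero in $L^1$ as $T\to\infty$, uniformly in $2\le k\le n$. On $[1/T,T]$, the ratio converges uniformly to $y^{\alpha-1}$ as $k\to\infty$.

**The range $k\to\infty$, $k/n\to0$.** The tail empirical process $\sqrt{nk}\,(A(y/k)-y/k)$ converges on compact intervals to a Brownian motion $\mathcal W$. Linearizing (11) gives
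$$U\Rightarrow\sqrt2\,(Z_0,\ Z_0-Z_1),\qquad Z_s=\int_0^\infty y^{\alpha+s-1}e^{-y}\,\mathcal W(y)\,dy .$$
The covariance matrix of $(Z_0,Z_1)$ is $\Sigma$. It is nonsingular because $\Gamma(\alpha,\cdot)$ and $\Gamma(\alpha+1,\cdot)$ are linearly independent.

Let $p$ be the limiting density of $U$. A sign change occurs when $U_0$ lies between $0$ and $-U_1/k$. By (L3) and dominated convergence,
$$k\pi_{n,k}\to\int|t|\,p(0,t)\,dt=\frac{\sqrt{\det\Sigma}}{\pi\Sigma_{00}}=\rho_\alpha .$$

**The range $k/n\to\lambda\in(0,1]$.** Now $nA(y/k)$ and $nB(y/k)$ converge to independent Poisson processes $\Pi$ and $\Pi'$ of rate $1/\lambda$. Thus
$$U_0\Rightarrow\lambda^{-1/2}\int_0^\infty\big(e^{-\lambda\Pi(y)}-e^{-\lambda\Pi'(y)}\big)y^{\alpha-1}dy .$$
The limit is strictly increasing in the first point of $\Pi$, so it is not constant. Hence $\|U_0\|_2$ is bounded away from zero, while $\|U_1\|_2=O(1)$ by (L2).

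The angle in $L^2$ between $U_0$ and $U_0+U_1/k$ is therefore $O(1/k)$. After $U$ is transformed to have identity covariance, the event of a sign change is a double wedge of this angle. By (L2), $\pi_{n,k}=O(1/k)$.

Every sequence of pairs $(n,k)$ with $k<n$ has a subsequence on which $k$ is bounded or one of the two ranges applies. So $k\pi_{n,k}$ is bounded, and summing over $k$ gives $\mathbb E[N_n]=(\rho_\alpha+o(1))\log n$.

**The two constants.** For $\mathcal N(\mu,\sigma^2)$ we have $q(u)\sim\sigma/(u\sqrt{2\log(1/u)})$. So $\alpha=0$ and
$$(\Sigma_{00},\Sigma_{01},\Sigma_{11})=(2\log2,\ \log2,\ \tfrac12).$$
For uniform scores $q$ is constant. So $\alpha=1$ and
$$(\Sigma_{00},\Sigma_{01},\Sigma_{11})=(\tfrac12,\ \tfrac34,\ \tfrac54).$$
These give the stated values of $\rho_0$ and $\rho_1$. $\square$
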